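# The Impact of Price Reflection on Noisy Primal-Dual Rate Control With Step Sizes $1/n$: Arbitrarily Slow Convergence and a Sharp Curvature Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—The stochastic primal-dual (P-D) algorithm for network utility maximization (NUM) keeps link prices nonnegative by projection. Zhang, Zheng, and Chiang stated that, with step sizes $1/n$ and a Hurwitz condition on the linearized dynamics, $\sqrt n$ times the error converges to a stationary reflected diffusion. They also argued that reflection speeds up convergence. We determine the rate that the Hurwitz condition actually guarantees. We assume additive Gaussian noise, smooth strongly concave utilities, interior optimal rates, and linearly independent linear capacity constraints that are all tight at the optimum. For any $b>0$ and any $G$, we construct a large network with 0–1 routing and logarithmic utilities in which exactly one link has optimal price zero. All eigenvalues of the linearized dynamics lie to the left of $-G$, both with and without that link. Nevertheless, with positive probability the error decays more slowly than $n^{-b}$. We also prove a matching converse. Among networks that satisfy the Hurwitz condition and whose utilities have curvature at least $\mu_0$ at the optimum, the worst-case exponent of almost sure convergence is exactly $\min\{\mu_0,1\}/2$. The normalized error is tight on all such networks if $\mu_0>1$, and fails to be tight on some of them if $\mu_0<1$.**

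***Index Terms*—Copositivity, lower bounds, network utility maximization, noisy feedback, primal-dual algorithm, rate of convergence, reflection, stochastic approximation.**

## I. Introduction

### A. Motivation

In distributed rate control, sources react to noisy prices and links react to noisy loads. The step sizes are usually chosen by linearizing the algorithm at the optimum. If $H$ is the Jacobian of the update direction and $H+I/2$ is Hurwitz, then unconstrained stochastic approximation with step sizes $1/n$ has error of order $n^{-1/2}$.

Prices, however, cannot be negative. This matters most at a *critical* link, by which we mean a fully loaded link whose optimal price is zero. Such a link is on the verge of becoming a bottleneck, and the projection of its price cannot be ignored even asymptotically.

Zhang, Zheng, and Chiang [1, Prop. 3.1] state that the same Hurwitz condition covers boundary optima, with a stationary reflected diffusion as the limit. They argue that reflection improves the rate and typically reduces the spread. This raises three questions.

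- Can reflection slow the algorithm down, and by how much?
- Is it enough to check the Hurwitz condition for every possible set of active links?
- Under what condition on the utilities is the conclusion about the rate in [1] correct?

### B. Overview of Results

We work under Conditions C1–C3 of Section II. These specify step sizes $1/n$, Gaussian noise, smooth strongly concave utilities, interior optimal rates, and linearly independent capacity constraints that are all tight.

Our main result is a lower bound (Theorem 3.1). A single critical link can reduce the convergence exponent from $1/2$ to an arbitrarily small number, even when both relevant Jacobians have arbitrarily large stability margins. The rate $n^{-1/2}$ is restored by deleting that link, and also by slightly lowering its capacity.

The mechanism is as follows. When the load oscillates quickly, the critical price is positive about half of the time. The network then follows the *midpoint* of its two linear regimes. We show that this midpoint can be arbitrarily slow while both regimes are arbitrarily fast, and we realize this behavior in a proportionally fair network.

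The converse (Theorem 4.1) identifies where the slowdown stops. Let $\mu$ be the smallest curvature of a utility at the optimum. Below $\min\{\mu,1\}/2$, the exponent is given exactly by a minimization over a cone of prices, and it is never smaller than the spectral gap of $H$. Together, the two theorems give the exact worst-case exponent under the Hurwitz condition (Corollary 4.1).

### C. Related Work

*Constrained stochastic approximation.* Gaussian fluctuations of rate control were studied by Kelly, Maulloo, and Tan [2]. The reflected limit in [1] builds on Buche and Kushner [3]. Later asymptotic normality results [4], [5] assume strict complementarity, which excludes critical links.

*P-D dynamics.* Convergence of the projected continuous-time dynamics is proved in [6], [7]. Qu and Li [8] give exponential rates for equality constraints, and for inequality constraints through an augmented Lagrangian. Our converse uses the mixed potential of Brayton and Moser [9], which was connected to P-D dynamics in [10], together with the squared velocity used in [6]. We apply these tools to an exponentially rescaled projected flow to obtain an exact exponent for the stochastic iteration.

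*Instability caused by constraints.* The closest earlier examples are deterministic. Goeleven and Brogliato [11] show that unilateral constraints can change the stability of a linear system, and they use copositivity tests. Carmona, Freire, Ponce, and Torres [12] show that two stable linear systems joined continuously along a plane can form an unstable system. These instability examples are not P-D systems, whose flows never increase distances. We need an unbounded ratio of decay rates within that restriction, and with 0–1 routing. Baelde [13] studies resonance of P-D oscillations with external forcing, whereas our networks are time invariant.

The fact that a rectifier acts on a sinusoid with gain $1/2$ is a classical describing-function calculation. Averaging, singular perturbation, and Chetaev's instability argument are also standard; see [14] for these methods.

### D. Organization

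Section II gives the model and reduces rate questions to a deterministic flow. Section III presents the lower bound, and Section IV the converse. Section V concludes. Complete proofs of the theorems are in the Appendix.

## II. Problem Formulation

### A. The Stochastic P-D Algorithm

Consider $S$ flows and $L$ links, with routing matrix $R\in\{0,1\}^{L\times S}$ and capacity vector $c$. The NUM problem is

$$\max_{m_s\le x_s\le M_s}\ \sum_s U_s(x_s)\qquad\text{subject to } Rx\le c. \tag{1}$$

Let $z=(x,\lambda)$ collect the rates and prices. Let $\Pi$ be the projection onto $\prod_s[m_s,M_s]\times[0,\infty)^L$. The algorithm of [1] is

$$z(n+1)=\Pi\big[z(n)+\epsilon_n\big(F(z(n))+\xi(n)\big)\big],\qquad F(z)=\begin{pmatrix}\nabla U(x)-R^T\lambda\\ Rx-c\end{pmatrix}, \tag{2}$$

where $U=\sum_sU_s$. Let $z^*=(x^*,\lambda^*)$ be the saddle point. We impose the following conditions throughout.

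**C1.** *Utilities:* Each $U_s$ is twice continuously differentiable on $[m_s,M_s]$, with $U_s'>0$ and $U_s''<0$.

**C2.** *Optimum:* $R$ has full row rank, $Rx^*=c$, and $m_s<x_s^*<M_s$ for every $s$.

**C3.** *Steps and noise:* $\epsilon_n=1/n$, and the $\xi(n)$ are independent $\mathcal N(0,\sigma^2I)$ vectors with $\sigma>0$. The initial point is deterministic and arbitrary.

Thus $z^*$ is unique and $F(z^*)=0$. Condition C3 meets all the noise assumptions of [1, Prop. 3.1].

Write $u(n)=z(n)-z^*$. The *convergence exponent* is

$$\beta=\sup\{b\le 1/2:\ n^b\|u(n)\|\to0\text{ with probability one}\}.$$

### B. The Reflected Linearization

Define $\mu_s=-U_s''(x_s^*)$, $\mu=\min_s\mu_s$, and $Q=\operatorname{diag}(\mu_s)$. The Jacobian of $F$ at $z^*$ is

$$H=\begin{pmatrix}-Q&-R^T\\R&0\end{pmatrix}. \tag{3}$$

For a square matrix $A$, let $\operatorname{gap}(A)$ be minus the largest real part of its eigenvalues. The Hurwitz condition A7 of [1] is

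$$\operatorname{gap}(H)>1/2. \tag{4}$$

(In [1], $H$ is called the Hessian of the Lagrangian. Its price rows must carry the sign of the update, as in (3), since the symmetric Hessian is never Hurwitz.) Condition (4) already implies the rank assumption in C2.

Link $l$ is critical if $\lambda_l^*=0$. Put

$$K_\lambda=\{\lambda\in\mathbb R^L:\lambda_l\ge0\text{ for every critical }l\},\qquad K=\mathbb R^S\times K_\lambda .$$

Let $\Phi_t$ be the flow on $K$ of

$$\dot u\in Hu-N_K(u), \tag{5}$$

where $N_K$ is the normal cone. Equivalently, each critical coordinate is reflected at zero.

We call a matrix $A$ *dissipative* if $u^TAu\le0$ for all $u$. For any dissipative $H$, including (3), the inclusion (5) has unique Lipschitz solutions, and $\dot u$ is almost everywhere the projection of $Hu$ onto the tangent cone [16]. The maps $\Phi_t$ are nonexpansive and positively homogeneous.

A *certificate at level $g$* is a function $V:K\to\mathbb R$ that is homogeneous of degree two, is Lipschitz on bounded sets, and satisfies, for some $\eta>0$,

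$$V\big(e^g\Phi_1(u)\big)\le V(u)-\eta\|u\|^2\qquad\text{for all }u\in K. \tag{6}$$

*Lemma 2.1:* Assume C1–C3, and let $V$ be a certificate at level $g>0$.

a) If $V\ge0$ and $g<1/2$, then $n^gu(n)\to0$ with probability one.

b) If $V\ge0$ and $g=1/2$, then $\{\sqrt n\,u(n)\}$ is tight.

c) If $V$ takes a negative value and $g<1/2$, then with positive probability
$$\liminf_n n^g\|u(n)\|>0\quad\text{and}\quad\limsup_n n^g\|x(n)-x^*\|>0.$$

The proof is in Appendix A.

## III. Slow Convergence Caused by One Critical Link

### A. A First Obstruction

*Example 1:* Take three flows with curvatures $(\mu,\mu,1)$. A critical link carries flows 1 and 3, and a noncritical link carries all three. A direct check shows that $H$ is Hurwitz at $\mu=0$, so its gap stays bounded away from zero as $\mu\to0$. However, (5) has the solution with rate deviation $e^{-\mu t}(-1,1,0)$ and price deviation zero. The critical link is underloaded, and its price cannot fall.

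This slow mode is visible in the matrix $H^-$ obtained from $H$ by deleting the row and column of the critical link. It suggests repairing (4) by requiring a large gap for both $H$ and $H^-$. Our main result shows that no such requirement is sufficient.

### B. The Lower Bound

*Theorem 3.1:* Fix $0<\mu_0<1$, $\mu_0/2<b<1/2$, and $G\ge1/2$. There is a network satisfying C1 and C2, with utilities $U_s(x_s)=w_s\log x_s$, with $\mu\ge\mu_0$, and with exactly one critical link, such that the following hold.

a) $\operatorname{gap}(H)>G$ and $\operatorname{gap}(H^-)>G$.

b) Under C3, from every initial point, with positive probability
$$n^b\|u(n)\|\to\infty\quad\text{and}\quad\limsup_n n^b\|x(n)-x^*\|=\infty .$$

*Sketch of the proof:* We first find two dissipative matrices that differ by rank one, have gaps larger than $G$, and have a midpoint whose gap is almost zero. They come from a rational approximation to an exponential, which takes the value $-1$ but never vanishes. A fast rotation then makes the reflected system follow this midpoint. The rotation also shares the damping $\mu_0$ equally between rates and prices, which produces the exponent $\mu_0/2$. Finally, strongly damped auxiliary flows and links turn the system into a network of the form (3). The complete proof is in Appendix B.

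*Remarks:* 1) By Fatou's lemma, $n^{2b}E\|u(n)\|^2\to\infty$. Moreover, $\sqrt n\,u(n)$ is not tight, so it has no stationary limit. Hence [1, Prop. 3.1(c)] does not hold without a further assumption.

2) The networks are very large. The first step alone uses a dimension exponential in $G/(b-\mu_0/2)$, and we have not tried to minimize the size.

### C. Nearby Capacities

Nearby networks can have the usual asymptotic rate, but they inherit a long slow phase.

*Corollary 3.1:* Consider the network of Theorem 3.1 under C3, and measure the error of each modified network from its own optimum.

a) If the critical link is deleted, or its capacity is lowered by any sufficiently small positive amount, then $\sqrt n$ times the error is tight.

b) Given the initial point, there are $p,a>0$ and $n_0$ with the following property. If the capacity of the critical link is changed by a sufficiently small $\delta$, then with probability at least $p$ the error is at least $n^{-b}$ for all $n\ge n_0$ such that $|\delta|\,n^b\log n\le a$.

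*Proof:* Deleting the link leaves a network with no critical link and Jacobian $H^-$.

For a capacity change $\delta<0$, apply the implicit function theorem to $F=0$. The price block of $H^{-1}$ is $-(RQ^{-1}R^T)^{-1}$, so the critical price becomes positive. The optimum moves by $O(|\delta|)$, and the Jacobian stays close to $H$.

In both cases (5) is linear with gap above $1/2$. A quadratic Lyapunov function is then a certificate at level $1/2$, and a) follows from Lemma 2.1(b).

For b), run the original and modified algorithms with the same noise. Since $-F$ is monotone and Lipschitz, their distance $d_n$ satisfies
$$d_{n+1}\le(1+C\epsilon_n^2)d_n+\epsilon_n|\delta|.$$
Hence $d_n=O(|\delta|\log n)$. The optimum moves by $O(|\delta|)$, and does not move at all if $\delta>0$. By Theorem 3.1, for some $n_0$ the event that $\|u(n)\|\ge2n^{-b}$ for all $n\ge n_0$ has positive probability. The triangle inequality gives b). □

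## IV. The Exact Worst-Case Rate of Convergence

For $0<g\le\mu/2$, define

$$\varphi(g)=\min_{\lambda\in K_\lambda,\ \|\lambda\|=1}\ \sum_s\frac{(R^T\lambda)_s^2}{g(\mu_s-g)}. \tag{7}$$

By C2, $\varphi$ is continuous and strictly decreasing, and it tends to infinity as $g\downarrow0$. Let $\gamma$ be the root of $\varphi(g)=1$ in $(0,\mu/2)$ if there is one. Otherwise let $\gamma=\mu/2$.

*Theorem 4.1:* Under C1–C3, with any number of critical links,

$$\min\{\beta,\mu/2\}=\min\{\gamma,1/2\}\qquad\text{and}\qquad\gamma\ge\min\{\operatorname{gap}(H),\mu/2\}. \tag{8}$$

If $\gamma>1/2$, then $\{\sqrt n\,u(n)\}$ is tight.

*Sketch of the proof:* Rescale the flow by $e^{gt}$, and subtract $g$ times its mixed potential from half its squared velocity. The resulting quantity is nonincreasing whenever $g<\mu/2$, regardless of how the links switch. Its time average is a nonnegative certificate when $g<\gamma$. For almost every $g\in(\gamma,\mu/2)$, it is a certificate that takes negative values. The complete proof is in Appendix C.

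*Corollary 4.1:* Fix $\mu_0>0$. Over all networks satisfying C1–C3, the Hurwitz condition (4), and $\mu\ge\mu_0$,

$$\inf\beta=\tfrac12\min\{\mu_0,1\}.$$

If $\mu_0>1$, then $\sqrt n\,u(n)$ is tight on all these networks. If $\mu_0<1$, tightness fails on some of them. In that case the infimum is unchanged if, for any prescribed $G$, we require a gap above $G$ for $H$ and for every matrix obtained from it by deleting critical links.

*Proof:* Theorem 4.1 gives $\beta\ge\min\{\mu_0,1\}/2$, and it gives $\gamma>1/2$ when $\mu_0>1$. For $\mu_0<1$, let $b\downarrow\mu_0/2$ in Theorem 3.1. □

*Remark:* Formula (7) shows where the intuition of [1] is right. Reflection restricts the minimum to a cone, which can only increase $\gamma$. For example, if all curvatures equal $\mu$, then

$$\gamma=\tfrac12\Big(\mu-\sqrt{(\mu^2-4\varsigma^2)_+}\Big),\qquad \varsigma=\min_{\lambda\in K_\lambda,\ \|\lambda\|=1}\|R^T\lambda\|.$$

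Without reflection, $\varsigma$ would be the smallest singular value of $R$. What reflection can destroy is the part of the spectral gap that exceeds $\mu/2$.

## V. Conclusion and Future Work

Under C1–C3, the Hurwitz condition guarantees the exponent $\min\{\mu,1\}/2$ and no more. Requiring larger spectral gaps, even for every set of active links, does not improve this guarantee. Curvature above one does restore tightness of the normalized error.

We have not determined how small a network can be for a given slowdown. We have also not settled whether the slow behavior in Theorem 3.1 can occur with probability one, or whether tightness holds at $\mu=1$.

## Appendix

Norms are Euclidean. The letter $C$ denotes a constant that may change from line to line.

### A. Proof of Lemma 2.1

Let $t_n=\sum_{i<n}\epsilon_i$ and $n_j=\min\{n:t_n\ge j\}$. Then $n_j\asymp e^j$ and $t_{n_{j+1}}-t_{n_j}=1+O(e^{-j})$. Define

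$$\zeta_j=\max_{n_j\le n\le m\le n_{j+1}}\Big\|\sum_{i=n}^{m-1}\epsilon_i\xi(i)\Big\|.$$

Doob's inequality gives $E\zeta_j^2\le Ce^{-j}$.

*Step I: Convergence.* Projection is nonexpansive, $F$ is Lipschitz, and $U$ is strongly concave. Hence, for some $a>0$,

$$E_n\|u(n+1)\|^2\le(1+C\epsilon_n^2)\|u(n)\|^2-a\epsilon_n\|x(n)-x^*\|^2+C\epsilon_n^2, \tag{9}$$

where $E_n$ conditions on the past. By the Robbins–Siegmund theorem [17], almost surely $u(n)$ is bounded and $\sum_n\epsilon_n\|x(n)-x^*\|^2<\infty$.

For a scalar recursion projected onto an interval, the displacement over a window is at most the largest absolute sum of consecutive unprojected increments in that window. To see this for a positive displacement, start at the last time the path is at or below its initial value; no upward correction occurs after that time. The other sign is symmetric. Applying this to each coordinate and using Gronwall's inequality gives

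$$\|u(m)-u(n)\|\le C\big((t_m-t_n)\|u(n)\|+\zeta_j\big),\qquad n_j\le n\le m\le n_{j+1}. \tag{10}$$

Since $\zeta_j\to0$, (10) and the summability above imply $x(n)\to x^*$. The projection on the rates is therefore eventually inactive.

Let $X_j=\max_{n_j\le n\le n_{j+1}}\|x(n)-x^*\|$. Sum the rate recursion from $n_j$ over a window whose length in $t$ lies in $[h,2h]$, where $h<1/4$. By (10), for large $j$,

$$h\|R^T(\lambda(n_j)-\lambda^*)\|\le C\big(X_j+\zeta_j+h^2\|u(n_j)\|\big).$$

Because $R^T$ is injective, fixing $h$ small enough gives

$$\|u(n_j)\|\le C(X_j+\zeta_j)\qquad\text{for all large }j. \tag{11}$$

Together with (10), this shows that $u(n)\to0$ almost surely.

*Step II: Comparison with the flow.* We claim that for each $\tau\in(0,1)$ there are $\rho>0$ and $j_0$ such that

$$\|u(n_{j+1})-\Phi_1(u(n_j))\|\le\tau\|u(n_j)\|+C\zeta_j \tag{12}$$

whenever $j\ge j_0$ and $\|u(n_j)\|+\zeta_j\le\rho$. Here $C$ does not depend on $\tau$.

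By (10), the whole block stays within $C\rho$ of $z^*$. For small $\rho$, only the projections of critical prices can act. The piecewise constant interpolation of the block is therefore the coordinatewise reflection of the path

$$u(n_j)+\int_0^tHu(s)\,ds+e(t),\qquad \sup_t\|e(t)\|\le\zeta_j+o(1)\big(\|u(n_j)\|+\zeta_j\big).$$

The factor $o(1)$ accounts for linearization and discretization, and it vanishes as $\rho\to0$ and $j_0\to\infty$. The solution of (5) satisfies the same equation with $e=0$. Reflection at zero is Lipschitz in the supremum norm, so Gronwall's inequality proves (12).

Put $Y_j=e^{gj}u(n_j)\in K$. Homogeneity gives
$$|V(y)-V(y')|\le C(\|y\|+\|y'\|)\|y-y'\|.$$
Fix $\tau$ small. Then (6), (12), and Young's inequality yield

$$V(Y_{j+1})\le V(Y_j)-\tfrac\eta2\|Y_j\|^2+C_1e^{2gj}\zeta_j^2 \tag{13}$$

under the conditions of (12). By Step I, those conditions almost surely hold for all large $j$.

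*Step III: The three conclusions.* If $g<1/2$, the last terms in (13) have summable expectations. When $V\ge0$, it follows that $\sum_j\|Y_j\|^2<\infty$. With (10), this proves a).

For b), (6) and $V\ge0$ give $\eta\|y\|^2\le V(y)\le C\|y\|^2$. Thus, for some $\vartheta\in(0,1)$ and all $j$ beyond a finite random index $J$,

$$V(Y_j)\le\vartheta^{j-J}V(Y_J)+C_1\sum_{i<j}\vartheta^{j-1-i}e^i\zeta_i^2.$$

The first term tends to zero, and the second has bounded expectation. Tightness follows, and (10) extends it to all $n$.

For c), choose a nonempty bounded open set $O\subset K$ on which $V<-2$. For every large deterministic $J$, the set $z^*+e^{-gJ}O$ is an open subset of the constraint set. Gaussian noise has full support, so $P(Y_J\in O)>0$.

Let $\pi_n=\prod_{i\ge n}(1+C\epsilon_i^2)$. By (9), $\pi_n(1+\|u(n)\|^2)-1$ is a nonnegative supermartingale that dominates $\|u(n)\|^2$. Apply its maximal inequality, and apply Markov's inequality to the future noise. Conditionally on $Y_J\in O$, the following hold with probability tending to one as $J\to\infty$:

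$$\|u(n_j)\|+\zeta_j\le\rho\ \text{ for all }j\ge J,\qquad C_1\sum_{j\ge J}e^{2gj}\zeta_j^2\le1.$$

On this event, (13) gives $V(Y_j)\le-1$ for all $j\ge J$, so $\|Y_j\|$ is bounded away from zero. Since $e^{gj}\zeta_j\to0$, (10) with $m=n_{j+1}$ gives the first claim of c), and (11) gives the second. □

### B. Proof of Theorem 3.1

We first record a lemma on strongly damped variables. Split the state as $u=(u_1,u_2)$, with $K=K_1\times K_2$, and let

$$H_k=B+\begin{pmatrix}A_{11}&kA_{12}\\kA_{21}&-k^2\Lambda\end{pmatrix}. \tag{14}$$

Assume that $\Lambda$ is symmetric positive definite, that $B$ is dissipative, and that the second matrix is dissipative at $k=1$. Then every $H_k$ is dissipative. There is one critical coordinate, and we allow two cases.

1. The critical coordinate belongs to $u_1$. Put $y(v)=\Lambda^{-1}A_{21}v$.
2. The critical coordinate is the scalar $u_2$, and $\Lambda=1$. Put $y(v)=(A_{21}v)_+$.

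The *reduced system* is

$$\dot v\in(B_{11}+A_{11})v+A_{12}y(v)-N_{K_1}(v). \tag{15}$$

*Lemma A.1:* Let $u(t)$ solve (5) with matrix $H_k$, and let $v(t)$ solve (15) with $v(0)=u_1(0)$. Then

$$\|u(1)-(v(1),0)\|\le Ck^{-1/2}\|u(0)\|.$$

If $\operatorname{gap}(B_{11}+A_{11}+A_{12}\Lambda^{-1}A_{21})>G$, then $\operatorname{gap}(H_k)>G$ for large $k$. In case 1, the same implication holds with the critical coordinate deleted from both matrices.

*Proof:* Normalize $\|u(0)\|=1$, so that $\|u(t)\|\le1$. Taking the inner product of the second equation with $u_2$ gives
$$\|u_2(t)\|\le e^{-ak^2t}+C/k$$
for some $a>0$. Also $\|\dot u_1\|\le C(1+k\|u_2\|)$, while $v$ and $\dot v$ are bounded on $[0,1]$.

Let $\bar u=(v,y(v)/k)\in K$ and $d=u-\bar u$. The bounds above give $\|d(1/k)\|\le C/k$, and $\|d_2(t)\|\le C/k$ for $t\in[1/k,1]$.

In both cases, $k(A_{21}v-\Lambda y(v))\in N_{K_2}(y(v)/k)$. Therefore

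$$\dot{\bar u}\in H_k\bar u-N_K(\bar u)+e,\qquad \|e_1\|\le C/k,\quad\|e_2\|\le C.$$

Dissipativity and monotonicity of $N_K$ give
$$\frac{d}{dt}\|d\|^2\le2|d^Te|\le C/k\qquad\text{on }[1/k,1].$$
This proves the first claim.

For large $k$, uniformly on $\operatorname{Re}s\ge-G$, the matrix $sI-B_{22}+k^2\Lambda$ has an inverse of norm $O(k^{-2})$. Its Schur complement in $sI-H_k$ is thus $sI+O(1)$, which is invertible outside a fixed bounded set. On bounded sets, the Schur complement converges uniformly to
$$sI-B_{11}-A_{11}-A_{12}\Lambda^{-1}A_{21},$$
which is invertible by assumption. This proves the gap claim. In case 1, deleting the critical coordinate commutes with the reduction. □

*Step I: Two fast matrices with a slow midpoint.* Choose an integer $\ell\ge1$ with $\mu_0/2+8G/\ell<b$. Put $m=2^\ell$ and

$$f(s)=\frac13\Big(1+\frac{s}{2G}\Big)^{-\ell},\qquad h(s)=1-\Big(1+\frac{f(s)}m\Big)^m.$$

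The function $h$ is real, rational, and strictly proper, and its only pole is $-2G$. It has three further properties.

- On $\operatorname{Re}s\ge0$ we have $|f|\le1/3$, so $|h|\le e^{1/3}-1<1/2$.
- On $\operatorname{Re}s\ge-G$ we have $|f|\le m/3$, so $h\ne1$.
- There is a point $s_0$ with $|s_0|\le8G/\ell$ and $h(s_0)=2$.

For the last property, let $\nu=m(e^{i\pi/m}-1)$, so that $2\le|\nu|\le\pi$. The principal logarithm of $3\nu$ has positive real part and modulus below 4. Set
$$s_0=2G\big(e^{-\log(3\nu)/\ell}-1\big).$$
Then $|s_0|\le8G/\ell$ and $f(s_0)=\nu$, so $h(s_0)=2$.

We use the positive real lemma [15] in the following form. If a real proper rational function is analytic and has nonnegative real part on $\operatorname{Re}s\ge0$, then it has a minimal realization in which $\frac{d}{dt}\|v\|^2/2$ is at most the product of input and output, where $v$ is the state.

Applied to $1/2-h$, this gives a minimal real realization $h(s)=r_0^T(sI-A_0)^{-1}p_0$, of some order $d_0$, with

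$$v^TA_0v+y\,(p_0+r_0)^Tv\le y^2/2\qquad\text{for all }v\in\mathbb R^{d_0},\ y\in\mathbb R. \tag{16}$$

Every eigenvalue of $A_0$ equals $-2G$.

*Step II: A fast rotation.* On vectors $v=(v_1,v_2,v_3,v_4)\in\mathbb R^{4d_0}$, define

$$Jv=(v_3,v_4,v_1,v_2),\qquad\Omega v=(-v_2,v_1,v_4,-v_3),\qquad D=\operatorname{diag}(A_0,A_0,A_0^T,A_0^T).$$

Then $\Omega^T=-\Omega$, $\Omega^2=-I$, $\Omega J=-J\Omega$, and $\Omega D=D\Omega$. For $\omega\in2\pi\mathbb N$, put

$$A_\omega=\omega\Omega+D-\tfrac{\mu_0}2(I+J),\qquad p=(p_0,0,-r_0,0),\qquad r=(r_0,0,-p_0,0),$$

and consider

$$\dot v=A_\omega v+p\,(r^Tv)_+. \tag{17}$$

In the variable $\tilde v=e^{-\omega t\Omega}v$, the right-hand side is periodic in $\theta=\omega t$. It is also homogeneous and Lipschitz in $\tilde v$, uniformly in $\omega$. Replacing it by its average over $\theta$ changes the time-one map by $O(1/\omega)$ on the unit ball. This follows by integrating over each period along the averaged solution and applying Gronwall's inequality. Note that $\tilde v(1)=v(1)$.

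To compute the average, write $(r^Tv)_+=r^Tv/2+|r^Tv|/2$. The term $e^{-\theta\Omega}p\,|r^Te^{\theta\Omega}\tilde v|$ changes sign under $\theta\mapsto\theta+\pi$, so it averages to zero. For any matrix $X$, the average of $e^{-\theta\Omega}Xe^{\theta\Omega}$ is $(X-\Omega X\Omega)/2$. In particular, $J$ averages to zero. Define

$$\bar A_\alpha=D-\tfrac{\mu_0}2I+\tfrac\alpha2\big(pr^T+(\Omega p)(\Omega r)^T\big).$$

We have shown that the time-one map of (17) converges, uniformly on the unit ball, to

$$M=\exp(\bar A_{1/2}).$$

The same argument gives $\exp(A_\omega+\alpha pr^T)\to\exp(\bar A_\alpha)$ for $\alpha=0,1$.

The matrix $\bar A_\alpha$ decouples on $(v_1,v_3)$ and $(v_2,v_4)$. The rank-one determinant formula on each block gives

$$\det\big((s-\tfrac{\mu_0}2)I-\bar A_\alpha\big)=\det(sI-A_0)^4\,\big(1-\alpha h(s)\big)^2.$$

By Step I, $\bar A_0$ and $\bar A_1$ have gaps above $G$. By continuity of the spectral radius, so do $A_\omega$ and $A_\omega+pr^T$ for large $\omega$. In contrast, $s_0-\mu_0/2$ is an eigenvalue of $\bar A_{1/2}$. Hence $M$ has spectral radius greater than $e^{-b}$.

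*Step III: Realization by a network.* Fix a tolerance $\tau>0$, to be chosen in Step IV. Call a dissipative matrix $H$ with one critical coordinate *good* if $\operatorname{gap}(H)>G$, $\operatorname{gap}(H^-)>G$, and

$$\sup_{u\in K,\ \|u\|\le1}\|\Phi_1(u)-EME^Tu\|<\tau \tag{18}$$

for some linear isometric embedding $E$ whose range is orthogonal to the critical coordinate.

All these inequalities are strict, so goodness survives small perturbations among dissipative matrices. It also survives the following operation, for large $k$: pass from a good reduced system to $H_k$ in case 1 of Lemma A.1, and append any number of decoupled coordinates that decay at rate $k^2$.

We construct five successive good matrices of the form

$$\begin{pmatrix}-Q&-R^T\\R&-P\end{pmatrix},\qquad Q\succeq\mu_0I,\quad P\succeq0, \tag{19}$$

with $Q$ and $P$ symmetric. The critical coordinate is a price, labeled $0$. At each stage, $k$ is a new, sufficiently large integer.

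*1) Introduce the critical price.* Take

$$H_k=\begin{pmatrix}A_\omega&kp\\kr^T&-k^2\end{pmatrix}.$$

Apply (16) to the pairs $(v_1,ky)$, $(-v_3,ky)$, $(v_2,0)$, and $(v_4,0)$, and add. This shows that the quadratic form of $H_k$ at $(v,y)$ is at most $-\frac{\mu_0}2v^T(I+J)v\le0$.

The reduced system in case 2 of Lemma A.1 is (17), and $H_k^-=A_\omega$. Thus $H_k$ is good if first $\omega$ and then $k$ are chosen large.

Let $\hat J=J\oplus(-1)$. Since $JA_\omega J=A_\omega^T$ and $Jp=-r$, we have $\hat JH_k\hat J=H_k^T$. Use the $+1$ eigenspace of $\hat J$ as the rates and the $-1$ eigenspace as the prices. This gives (19), where $Q\succeq\mu_0I$ follows from the bound on the quadratic form. Choose the orthonormal basis of rates so that $Q$ is diagonal.

*2) Remove $P$.* Write $P=ZZ^T$. Delete this term, and add flows of curvature $k^2$ whose columns in $R$ are $kZ$. The new rates satisfy $\dot x'=-k^2x'-kZ^T\lambda$ and contribute $kZx'$ to $\dot\lambda$. The reduction in Lemma A.1 restores the term $-ZZ^T\lambda$. We obtain a good matrix with $P=0$ and diagonal $Q$, but with real entries in $R$.

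*3) Make the entries of $R$ zero or one.* For a large integer $N$, perturb $R$ slightly so that

$$R_{0s}=\frac{e_{0s}}{\sqrt{2N}},\qquad R_{ls}=\frac{e_{ls}}{2N}\quad(l\ne0),$$

where the $e_{ls}$ are integers with $|e_{0s}|\le N$ and $|e_{ls}|\le N^2$.

Replace each flow $s$ by $2N$ copies $(s,\pm,i)$, $1\le i\le N$, each of curvature $Q_{ss}$. Replace each link $l\ne0$ by $2N$ copies $(l,\pm,i)$. Define the routing as follows.

- Route $|e_{0s}|$ of the flows $(s,\operatorname{sgn}e_{0s},i)$ through link $0$.
- For $l\ne0$, create $|e_{ls}|$ incidences between the links $(l,+,i)$ and the flows $(s,\operatorname{sgn}e_{ls},j)$.

Let $\hat H$ be the matrix (3) of this 0–1 routing. Let $T$ be the isometric embedding that fixes price $0$ and sends every other coordinate vector to the vector with entries $\pm(2N)^{-1/2}$ on its $\pm$ copies. Then $T^T\hat HT$ is exactly the perturbed good matrix.

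For each replicated coordinate and each pair $(i,j)$, form the 0–1 vector supported on its copies $(+,i)$ and $(-,j)$. Collect the flow vectors as the columns of $Z_x$, and the link vectors as the columns of $Z_\lambda$. The kernel of $Z_xZ_x^T\oplus Z_\lambda Z_\lambda^T$ is precisely the range of $T$. Apply Lemma A.1 with this range as the space of $u_1$. It shows that

$$\hat H-k^2\big(Z_xZ_x^T\oplus Z_\lambda Z_\lambda^T\big)$$

is good. Absorb the factor $k^2$ by repeating each column of $Z_x$ and $Z_\lambda$ that many times.

*4) Remove $Z_xZ_x^T$.* Delete this term. For each column of $Z_x$, add $k^2$ links that carry exactly the flows in that column. Give each new link a diagonal entry $k^2$ in $P$.

For each column, take the sum of the new prices divided by $k$. These normalized sums satisfy $\dot\lambda'=kZ_x^Tx-k^2\lambda'$ and contribute $-kZ_x\lambda'$ to $\dot x$. The orthogonal combinations decouple and decay at rate $k^2$. The reduction restores $-Z_xZ_x^Tx$, so the new matrix is good.

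Now $Q$ is diagonal, $R$ is a 0–1 matrix, and $P=Z_\lambda Z_\lambda^T\oplus k^2I$. Hence $P=ZZ^T$ for a 0–1 matrix $Z$ whose columns are nonzero and avoid link $0$.

*5) Remove $P$ again.* Delete $P$. For each column of $Z$, add $k^2$ flows of curvature $k^2$ with that column as their route. Their normalized sums act as in stage 2, and the orthogonal combinations decouple. The result is a good matrix of the form (3), with 0–1 routing and curvatures $\mu_s\ge\mu_0$.

It remains to choose utilities and capacities. By stages 4 and 5, every flow uses a link other than $0$. Set $\lambda_0^*=0$ and $\lambda_l^*=1$ for $l\ne0$, so that each path price $q_s=(R^T\lambda^*)_s$ is positive. Put

$$x_s^*=q_s/\mu_s,\qquad w_s=q_s^2/\mu_s,\qquad c=Rx^*,\qquad[m_s,M_s]=[x_s^*/2,\,2x_s^*].$$

For $U_s=w_s\log x_s$, we have $U_s'(x_s^*)=q_s$ and $-U_s''(x_s^*)=\mu_s$. Hence $(x^*,\lambda^*)$ is the saddle point, link $0$ is the only critical link, and the Jacobian is our good matrix. Since that matrix is invertible, $R$ has full row rank. This establishes C1, C2, and part a).

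*Step IV: A certificate with negative values.* Choose $g\in(0,b)$ such that $M_g=e^gM$ has an eigenvalue outside the unit circle and none on it. This is possible by Step II. Write $v=v_-+v_+$ along the stable and unstable invariant subspaces of $M_g$, and define

$$V_0(v)=\sum_{j\ge0}\|M_g^jv_-\|^2-\sum_{j\ge1}\|M_g^{-j}v_+\|^2.$$

This quadratic form takes negative values, and

$$V_0(M_gv)-V_0(v)=-\|v_-\|^2-\|v_+\|^2\le-\|v\|^2/2.$$

With $E$ from (18), let $V(u)=V_0(E^Tu)+\|u-EE^Tu\|^2$. Then
$$V(EM_gE^Tu)\le V(u)-\|u\|^2/2.$$

The operator norm of the form $V$ is bounded in terms of $M_g$ alone. We can therefore fix $\tau$, before carrying out Step III, so small that (18) implies (6) with $\eta=1/4$.

The range of $E$ lies in $K$, so $V$ takes a negative value on $K$. Lemma 2.1(c) and $g<b$ now prove part b). □

### C. Proof of Theorem 4.1

In this proof, $x$ and $\lambda$ denote the rate and price components of the deviation $u$. Fix $0<g<\mu/2$, and put

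$$Q_g=Q-gI,\qquad \Gamma_g=RQ_g^{-1}R^T-gI.$$

By (7), the minimum of $\lambda^T\Gamma_g\lambda$ over unit vectors in $K_\lambda$ is $g(\varphi(g)-1)$.

*Step I: A nonincreasing quantity.* The rescaled flow $\Psi_t=e^{gt}\Phi_t$ solves

$$\dot x=-Q_gx-R^T\lambda,\qquad\dot\lambda=Rx+g\lambda+\nu. \tag{20}$$

Here $\nu\ge0$ is supported on the critical links with $\lambda_l=0$. A Lipschitz function has zero derivative almost everywhere on its zero set, so $\nu^T\dot\lambda=0$ almost everywhere. Hence the mixed potential

$$W(u)=\tfrac12x^TQ_gx+\lambda^TRx+\tfrac g2\|\lambda\|^2$$

satisfies

$$\dot W=-\|\dot x\|^2+\|\dot\lambda\|^2. \tag{21}$$

Let $\Delta u(t)=u(t+h)-u(t)$. Monotonicity of $N_K$ gives

$$\tfrac12\tfrac d{dt}\|\Delta u\|^2\le-\Delta x^TQ_g\Delta x+g\|\Delta\lambda\|^2.$$

Integrate, divide by $h^2$, and let $h\downarrow0$ using dominated convergence. Then subtract $g$ times the integral of (21). For $\mathcal E(t)=\frac12\|\dot u(t)\|^2-gW(u(t))$, we obtain

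$$\mathcal E(t')-\mathcal E(t)\le-(\mu-2g)\int_t^{t'}\|\dot x\|^2 \tag{22}$$

whenever $t<t'$ are points of differentiability of $u$.

Define $V(u)=\int_0^1\mathcal E(t)\,dt$ along the solution that starts at $u$. By (21),

$$V(u)=\int_0^1\big(\|\dot x\|^2-gW\big)\,dt+\tfrac12\big(W(\Psi_1u)-W(u)\big).$$

Since $\dot x$ is a linear function of the state, $V$ is homogeneous of degree two and Lipschitz on bounded sets. By (22),

$$V(\Psi_1u)-V(u)\le-(\mu-2g)\int_0^1\!\int_t^{t+1}\|\dot x(s)\|^2\,ds\,dt. \tag{23}$$

*Step II: Strict decrease.* Suppose the double integral in (23) vanishes. Then $x$ is constant on $[0,2]$. By (20) and injectivity of $R^T$, so is $\lambda$. Thus

$$x=-Q_g^{-1}R^T\lambda,\qquad\Gamma_g\lambda=\nu.$$

If $g<\gamma$, then $\lambda^T\Gamma_g\lambda=\lambda^T\nu=0$ forces $u=0$.

The same conclusion holds if every principal submatrix of $\Gamma_g$ is nonsingular, because $\nu$ vanishes on the support of $\lambda$. This condition excludes only finitely many $g$, since each principal minor is rational in $g$ and positive at $g=0$.

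In either case, compactness of the unit sphere in $K$ turns (23) into (6). Hence $V$ is a certificate at level $g$.

*Step III: The sign of the certificate.* Completing the square in $W$ gives

$$\mathcal E=\tfrac12\dot x^T(I-gQ_g^{-1})\dot x+\tfrac12\|\dot\lambda\|^2+\tfrac g2\lambda^T\Gamma_g\lambda.$$

If $g<\gamma$, every term is nonnegative. Lemma 2.1(a) then gives $\beta\ge\min\{\gamma,1/2\}$, and Lemma 2.1(b) gives tightness when $\gamma>1/2$. This proves the identity in (8) unless $\gamma<\min\{\mu/2,1/2\}$.

In the remaining case, $\lambda^T\Gamma_\gamma\lambda$ is nonnegative on $K_\lambda$ and vanishes at some $\hat\lambda\ne0$ in that cone. First-order optimality shows that $\Gamma_\gamma\hat\lambda$ is nonnegative and supported on the critical links with $\hat\lambda_l=0$. Therefore
$$\hat u=(-Q_\gamma^{-1}R^T\hat\lambda,\ \hat\lambda)$$
is an equilibrium of (20) at level $\gamma$.

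Take any $g\in(\gamma,\min\{\mu/2,1/2\})$ outside the finite exceptional set of Step II. At this level, $\Psi_1\hat u=e^{g-\gamma}\hat u$, so (6) gives

$$\big(e^{2(g-\gamma)}-1\big)V(\hat u)\le-\eta\|\hat u\|^2.$$

Thus $V(\hat u)<0$, and Lemma 2.1(c) gives $\beta\le g$. Letting $g\downarrow\gamma$ proves $\beta=\gamma$.

*Step IV: Comparison with the spectral gap.* Let $0<g<\min\{\operatorname{gap}(H),\mu/2\}$. For every $g'\in[0,g]$, the matrix $H+g'I$ is invertible, and the Schur complement of its rate block is $-\Gamma_{g'}$. Since $\Gamma_0$ is positive definite, continuity shows that $\Gamma_g$ is positive definite. Hence $\varphi(g)>1$ and $\gamma\ge g$. This proves the inequality in (8). □
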